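\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}
\newcommand{\proof}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cl}{\mathrm{cl}}

\begin{document}

\title{Quantum strategies of fixed dimension are no better than classical in almost any game with many answers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study uniformly random two-player games with $n$ questions and $k$ answers, where $k$ is superpolynomial and subexponential in $n$. For every fixed $d$, in almost every such game, the best strategy of local dimension $d$ wins with exactly the classical probability, which is $\frac12+(1+o(1))\sqrt{\ln k/n}$. Entanglement improves the bias by a factor $1+o(1)$ for $d\le(\ln k)^{1/5}$, and by at most a constant factor for $d\le n^{1/4}$. In contrast, commuting-operator strategies win the same games with probability $1-o(1)$. The supremum over all finite dimensions is left open.
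\end{abstract}

\section{Introduction}

Entangled particles can be correlated in ways that no classical mechanism reproduces. Nonlocal games measure the difference. A referee sends a question to each of two players who cannot communicate, and then accepts or rejects their answers. In the CHSH game \cite{CHSH}, one entangled pair of qubits raises the winning probability from $0.75$ to about $0.85$.

The benefit varies greatly between games. It is very large in the games of Buhrman et al.\ \cite{BRSW} and zero in those of Almeida et al.\ \cite{Almeida}. Ambainis et al.\ \cite{ABB} asked which case is typical. They proved that entanglement multiplies the bias of almost every XOR game by at least $1.2$, and they expected similar results for other classes of games. A state of fixed dimension suffices for their advantage \cite{OV}.

We consider the class of all games with $n$ uniformly distributed questions and $k$ answers per player. An independent fair coin decides whether each combination of questions and answers is accepted. We assume that
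\begin{equation}\label{eq:range}
\ln n=o(\ln k),\qquad \ln k=o(n).
\end{equation}
We prove that the following hold with probability $1-o(1)$.
\begin{itemize}
\item The classical winning probability is $\frac12+(1+o(1))\sqrt{\ln k/n}$.
\item For any fixed $d$, strategies of local dimension $d$ give \emph{no advantage at all}.
\item The bias exceeds the classical one by a factor $1+o(1)$ if $d\le(\ln k)^{1/5}$, and by a factor $O(1)$ if $d\le n^{1/4}$.
\item Commuting-operator strategies win with probability $1-O(n^{-1/2})$.
\end{itemize}
So both extremes are typical, and they occur in the same games. Almost every Bell inequality of this form has no violation in a given fixed dimension, although its commuting-operator violation is close to the algebraic maximum. This does not happen for XOR games, where fixed dimension approximates the commuting-operator value.

The last statement shows that the upper bounds cannot hold for arbitrary quantum systems. We do not know whether they hold in every finite dimension. If they do, almost every game satisfying (\ref{eq:range}) is a counterexample to Tsirelson's problem, which was resolved in \cite{MIP} by a specially built game.

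The upper bounds rest on a count. There are only $k^s$ ways to choose $s$ answers, and a classical optimum already uses up everything that this freedom can provide. This forces a nearly optimal strategy of fixed dimension to be close to a mixture of deterministic ones. A second-order expansion then shows that any remaining quantum part is a loss. For the lower bound, we define a trace by a sum over planar graphs and prove that it is positive. This construction is deterministic and needs only a bound on the norm of the payoff matrix.

{\bf Related work.}
Typical violations are known for two-player XOR games \cite{ABB}, symmetric multiplayer XOR games \cite{AI} and random correlation matrices \cite{GJPV,GLPV}. In all these models the advantage is generic. Drumond and Oliveira \cite{DO} show that random multipartite \emph{states} give small violations, whereas we choose the game at random and optimize the state. Palazuelos \cite{Pal} surveys the area.

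Our classical estimates adapt the moment method for random cliques \cite{BE}. Constraints indexed by subsets, like (\ref{eq:level}) below, appear in the random energy model of Bolthausen and Kistler \cite{BK}. Our trace is a planar version of the pseudo-calibration of Barak et al.\ \cite{BHK}, from whom we also take the idea of factoring along extreme vertex separators. Kunisky \cite{Kun} builds pseudomoments from sums over forests, and Harrow, Natarajan and Wu \cite{HNW} transfer sum-of-squares lower bounds to games. Those constructions are positive up to a finite degree, while an actual strategy needs positivity in every degree. Traces defined by planar diagrams are standard in free probability \cite{NS,GJS}.

\section{Technical preliminaries}

A game is an $nk\times nk$ matrix $G$ with entries $\pm1$, where $+1$ means acceptance. Rows $u=(x,a)$ and columns $v=(y,b)$ are indexed by a question together with a reply. We call them the \emph{answers} of Alice and Bob. A strategy gives probabilities $p_{uv}=p(a,b\,|\,x,y)$ with marginals $\mu_u,\mu_v$. Its \emph{score} is $\langle G,p\rangle=\sum G_{uv}p_{uv}$, and it wins with probability $\frac12+\langle G,p\rangle/2n^2$. The \emph{bias} is $\langle G,p\rangle/n^2$.

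A deterministic strategy $\sigma=(A,B)$ selects one answer $A(x)$ or $B(y)$ for each question. We write $V(\sigma)$ for its score and $V_\cl$ for the largest such score. A strategy of dimension $d$ consists of a unit vector $\psi\in\mathbb C^d\otimes\mathbb C^d$ and POVMs $(P_{xa})_a$, $(Q_{yb})_b$, with $p_{uv}=\langle\psi|P_u\otimes Q_v|\psi\rangle$. The largest score in dimension $d$ is $V_d\ge V_\cl$. By convexity, mixed states and shared randomness do not increase it. The matrix $p$ has rank at most $d^2$. An extremal POVM has at most $d^2$ nonzero elements \cite{DLP}, so we may assume that at most $d^2$ answers are used per question. In a commuting-operator strategy, the two players' POVMs act on one Hilbert space and commute with each other.

Unless stated otherwise, $G$ is uniformly random and (\ref{eq:range}) holds. Put $L=\ln k$ and define $\theta\in(0,1)$ by
\[
\tfrac{1+\theta}2\ln(1+\theta)+\tfrac{1-\theta}2\ln(1-\theta)=2L/n .
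\]
Then $\theta=(2+o(1))\sqrt{L/n}$. Theorem \ref{thm:cl} shows that $V_\cl=(1+o(1))\theta n^2$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

\begin{Lemma}\label{lem:rank}
With probability $1-o(1)$, every real matrix $M$ of rank at most $L^{0.95}$ that is supported on $s$ rows and columns in total satisfies
\[
\langle G,M\rangle\le(1+o(1))\,\theta\sqrt{ns/2}\,\|M\|_2,
\]
uniformly in $s$.
\end{Lemma}

\proof
Let $R=\lfloor L^{0.95}\rfloor$. There are at most $(2nk)^s$ supports. On each of them, the matrices of rank at most $R$ and norm $\|M\|_2=1$ have a $(1/L)$-net of at most $(9L)^{(s+1)R}$ points \cite[Lemma 3.1]{CP}. This makes $k^{(1+o(1))s}$ points in all. Hoeffding's inequality and a union bound give $\langle G,M\rangle\le(1+o(1))\sqrt{2Ls}$ at every point, for every $s$. The difference between a matrix and its net point is a sum of two matrices of rank at most $R$ and norm at most $1/L$. Passing from the net to all matrices therefore costs a factor $(1-2/L)^{-1}$. Finally, $2L=(1+o(1))\theta^2n/2$.
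\qed

For families $F=(F_u)$ and $H=(H_v)$ of matrices, put $G(F,H)=\sum G_{uv}F_u\otimes H_v$ and $|F|^2=\sum\|F_u\|^2$. If the matrices have bounded size and only $O(n)$ of them are nonzero, then Lemma \ref{lem:rank}, applied entry by entry, gives
\begin{equation}\label{eq:crude}
\|G(F,H)\|=O(\theta n)\,|F|\,|H| .
\end{equation}

\section{Quantum upper and lower bound}

\begin{Theorem}\label{thm:upper}
Assume (\ref{eq:range}). Each of the following holds with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] If $d$ is fixed, then $V_d=V_\cl$.
\item[(b)] If $d\le L^{1/5}$, then $V_d=(1+o(1))V_\cl$.
\item[(c)] If $d\le n^{1/4}$, then $V_d=O(V_\cl)$.
\end{enumerate}
\end{Theorem}

\proof
We begin with (b). Round each marginal $\mu_u$ up to a multiple $\bar\mu_u$ of $1/\lceil\sqrt L\rceil$. At most $d^2$ answers are used per question, so the sum of $\bar\mu_u$ over both players is $(2+o(1))n$. Group the answers into classes by the value of $\bar\mu$. Let $\mathcal U$ be spanned by the restrictions of the columns of $p$ to these classes, and define $\mathcal V$ from the rows in the same way. Both spaces have dimension at most $d^2\lceil\sqrt L\rceil\le L^{0.95}$.

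Let $\theta Z$ be the orthogonal projection of $G$ onto $\mathcal U\otimes\mathcal V$. Since $p$ lies in this space, $\langle G,p\rangle=\theta\langle Z,p\rangle$. For $t>0$, let $S_t$ be the set of answers of either player with $\bar\mu\ge t$. The restriction $Z_t$ of $Z$ to the rows and columns in $S_t$ also lies in $\mathcal U\otimes\mathcal V$. Hence $\theta\|Z_t\|_2^2=\langle G,Z_t\rangle$, and Lemma \ref{lem:rank} gives
\begin{equation}\label{eq:level}
\|Z_t\|_2^2\le(1+o(1))\,n|S_t|/2 .
\end{equation}
Integrating over $t$ and using $p_{uv}\le\min(\bar\mu_u,\bar\mu_v)$, we get
\begin{equation}\label{eq:second}
\sum p_{uv}Z_{uv}^2\le(1+o(1))n^2 .
\end{equation}
As $\sum p_{uv}=n^2$, Cauchy--Schwarz yields $\langle G,p\rangle\le(1+o(1))\theta n^2$. This proves (b).

For (a) we need a sharper bound, in which the error is replaced by a loss.

\begin{Lemma}\label{lem:stable}
Take a sequence of games that satisfy the conclusions of Lemma \ref{lem:rank} and Theorem \ref{thm:cl}. Take strategies of fixed dimension that use $O(1)$ answers per question and have score $(1-o(1))\theta n^2$. Suppose that all their Schmidt coefficients are bounded away from zero. Then, along a subsequence and for some constant $c>0$,
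\[
\langle G,p\rangle\le V_\cl-c\,\theta n\,\Phi,\qquad
\Phi=\sum_u\tr(P_u-P_u^2)+\sum_v\tr(Q_v-Q_v^2).
\]
\end{Lemma}

\proof See Appendix \ref{app:stable}.\qed

Suppose that (a) fails, and take the least $d$ for which it does. Then $d\ge2$. There is a sequence of games that satisfy the conclusions of Lemma \ref{lem:rank} and Theorem \ref{thm:cl} and have $V_d>V_{d-1}=V_\cl$. Take optimal strategies $(\psi,\tilde P,\tilde Q)$ in Schmidt form, and pass to a subsequence on which the Schmidt coefficients converge. Write $\psi=\psi_1+\psi_0$, where $\psi_1$ contains the coefficients with a positive limit. Thus $\|\psi_0\|=o(1)$.

Let $P_u,Q_v$ be the compressions of the POVMs to the local supports of $\psi_1$. By (\ref{eq:crude}), the strategy $(\psi_1/\|\psi_1\|,P,Q)$ has score $(1-o(1))\theta n^2$, so Lemma \ref{lem:stable} applies to it. The part $\psi_0$ has dimension less than $d$ and contributes at most $\|\psi_0\|^2V_\cl$.

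It remains to bound the cross term. Let $\xi_u$ be the block of $\tilde P_u$ that maps the support of $\psi_1$ to its orthogonal complement, and define $\xi'_v$ likewise. From $\tilde P_u^2\le\tilde P_u$ we get $\xi_u^*\xi_u\le P_u-P_u^2$, so $|\xi|^2+|\xi'|^2\le\Phi$. By (\ref{eq:crude}),
\[
V_d\le V_\cl-c\,\theta n\|\psi_1\|^2\Phi+2\,|\langle\psi_0|G(\xi,\xi')|\psi_1\rangle|
\le V_\cl-(c-o(1))\,\theta n\Phi .
\]
This contradiction proves (a).

For (c), first replace the entries of $G$ by independent standard Gaussians. Regard $f_u=(P_u\otimes I)\psi$ and $g_v=(I\otimes Q_v)\psi$ as vectors in $\mathbb R^{2d^2}$, so that $p_{uv}=(f_u,g_v)$. Put $\Sigma_A=\sum f_uf_u^T$ and $\Sigma_B=\sum g_vg_v^T$. Divide the strategies into $(nk)^{O(d^4)}=e^{O(nL)}$ classes, within which $\psi,\Sigma_A,\Sigma_B$ vary by at most $\gamma=(nk)^{-10}$ in norm.

Fix a class and one member of it, marked by a superscript $0$. Any two members satisfy
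\[
\|p-p'\|_2^2\le2\sum_u\|(\Sigma_B^0+\gamma I)^{1/2}(f_u-f'_u)\|^2
+2\sum_v\|(\Sigma_A^0+\gamma I)^{1/2}(g_v-g'_v)\|^2 .
\]
By the Sudakov--Fernique inequality \cite{Ver}, the expected maximum score in the class is at most $\sqrt2\,\E\sup\sum_u(f_u,h_u)$ plus the same term for Bob. Here the $h_u$ are independent centered Gaussian vectors with covariance $\Sigma_B^0+\gamma I$. We may take $h_u$ to be $(I\otimes Y_u)\psi^0$, where $Y_u=\sum_vG_{uv}Q_v^0$, plus independent noise of covariance $\gamma I$. Then $\sum_u(f_u,h_u)$ equals $\langle\psi^0|\sum_uP_u\otimes Y_u|\psi^0\rangle$, up to an error whose supremum has expectation $o(1)$.

Since $\sum_v(Q_v^0)^2\le nI$, each pairing in Wick's formula for $\E Y_u^{2j}$ has norm at most $n^j$ \cite{Buc}. Hence $\E e^{sY_u}\le e^{s^2n/2}I$. With $t=\sqrt{2nL}$ and $s=t/n$, every POVM satisfies
\[
\sum_aP_{xa}\otimes Y_{xa}\le tI+s^{-1}\sum_aI\otimes e^{s(Y_{xa}-t)},
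\]
and the right side has expectation at most $(t+n/t)I$. So the maximum in each class has expectation $O(n^{3/2}\sqrt L)$.

This maximum is $n$-Lipschitz in $G$, because $\|p\|_2\le n$. By Gaussian concentration, maximizing over the classes adds $O(n\sqrt{nL})$. Returning to random signs multiplies the expectation by at most $\sqrt{\pi/2}$. Finally, changing the block of $G$ that belongs to one pair of questions changes $V_d$ by at most $2$. McDiarmid's inequality completes the proof of (c).
\qed

\begin{Theorem}\label{thm:lower}
For large $n$, every game with $\|G\|\le k\,n^{-2000}$ has a commuting-operator strategy that wins with probability $1-O(n^{-1/2})$. In particular, this holds for a random game with probability $1-o(1)$ whenever $k\ge n^{4002}$.
\end{Theorem}

\proof
The second statement follows from the first, since $\|G\|=O(\sqrt{nk})$ with probability $1-o(1)$ \cite{Ver}. Let $\chi$ be the symmetric matrix, indexed by the answers of both players, with off-diagonal blocks $G$, $G^T$ and zero diagonal blocks. Put $\alpha=n/k$.

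\begin{Theorem}\label{thm:trace}
Under the assumption of Theorem \ref{thm:lower}, there is a von Neumann algebra with a tracial state $\tau$ and self-adjoint elements $X_u$ such that, for all answers $u\ne v$,
\[
\tau(X_u^2)=\alpha(1+O(\tfrac1n)),\quad \tau(X_u^4)=O(\alpha),\quad
\tau(X_u^2X_v^2)=\alpha^2(1+\chi_{uv}+O(\tfrac1n)).
\]
\end{Theorem}

\proof See Appendix \ref{app:trace}.\qed

In the rest of this proof, $L^q$ norms are taken with respect to $\tau$. For a question $x$ of either player, put $T_x=\frac1n\sum_aX_{xa}^2$. Both $\tau(T_x)$ and $\tau(T_x^2)$ are $1+O(1/n)$, so $\|T_x-1\|_2=O(n^{-1/2})$. Define
\[
g_x=\max(T_x,1)^{-1/2},\qquad P_{xa}=\tfrac1n\,g_xX_{xa}^2g_x .
\]
These positive operators sum to $\min(T_x,1)$. We complete the POVM by adding the remainder, which has trace $O(n^{-1/2})$, to an arbitrary answer. Alice acts on $L^2(\tau)$ by left multiplication and Bob by right multiplication. Their state is the vector $1$.

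Fix questions $x,y$. Apart from the two remainders, the losing probability is $n^{-2}\sum\|X_ug_xg_yX_v\|_2^2$, summed over the losing pairs $u,v$. By the triangle inequality, its square root is at most
\[
\Big(n^{-2}\sum_{\rm losing}\tau(X_u^2X_v^2)\Big)^{1/2}
+\big\|T_x^{1/2}(g_xg_y-1)T_y^{1/2}\big\|_2 .
\]
The first term is $O(n^{-1/2})$, because $\chi_{uv}=-1$ for losing pairs. The inequality $|\sqrt t-1|^2\le|t-1|$ shows that $T_x^{1/2}$ and $T_x^{1/2}g_x$ are within $O(n^{-1/4})$ of $1$ in $L^4$. By H\"older's inequality, the second term is $O(n^{-1/4})$.
\qed

\section{Classical upper and lower bound}

Part (a) of Theorem \ref{thm:upper} needs the classical value with an error smaller than the contribution of a single question. It also needs to know that good strategies have few near ties.

Given $\sigma=(A,B)$, the \emph{field} of an answer $u$ of Alice is $\sum_yG_{u,B(y)}$. Her question $x$ is \emph{good} if $A(x)$ has field at least $0.9\theta n$ and every other answer to $x$ has field at most $0.8\theta n$. Otherwise it is \emph{bad}. The definitions for Bob are symmetric. Let $b(\sigma)$ be the total number of bad questions.

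\begin{Theorem}\label{thm:cl}
Assume (\ref{eq:range}). With probability $1-o(1)$, we have $V_\cl=\theta n^2+o(\theta n)$, and every deterministic strategy satisfies
\[
V(\sigma)\le V_\cl-10^{-3}\,b(\sigma)\,\theta n .
\]
\end{Theorem}

\proof
Let $\lambda=\operatorname{artanh}\theta$, so that $\lambda\theta n=(4+o(1))L$ and $\ln\cosh\lambda=\lambda\theta-2L/n$. Let $\Pr_\sigma$ be the product law under which the $n^2$ entries used by $\sigma$ have mean $\theta$ and the others have mean $0$. Its density with respect to the uniform law is
\begin{equation}\label{eq:tilt}
k^{2n}e^{\lambda(V(\sigma)-\theta n^2)} .
\end{equation}
Fix $\epsilon>0$. By (\ref{eq:tilt}), the expected number of strategies with $V(\sigma)\ge\theta n^2+\epsilon\theta n$ is at most $e^{-\epsilon\lambda\theta n}=o(1)$. This is the upper bound.

For the lower bound, let $v$ be an integer with the parity of $n^2$ that is within $1$ of $\theta n^2-\epsilon\theta n$. The local limit theorem gives $\Pr_\sigma[V(\sigma)=v]=\Omega(1/n)$. Hence
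\begin{equation}\label{eq:pi}
\pi:=\Pr[V(\sigma)=v]=\Omega(1/n)\,k^{-2n}e^{\lambda(\theta n^2-v)},
\qquad k^{2n}\pi\to\infty .
\end{equation}
For sets $X,Y$ of $i$ and $j$ questions, let $w(X,Y)$ be the part of $V(\sigma)$ that comes from $X\times Y$. Put
\[
g=i+j-2ij/n=\big(i(n-j)+j(n-i)\big)/n .
\]
Then $g\ge\min(i,n-i)$ and $g\ge\min(j,n-j)$, so there are at most $n^{2g}$ pairs $X,Y$ of these sizes. Also $g\ge1$, unless $i=j=0$ or $i=j=n$. Call $\sigma$ \emph{regular} if $V(\sigma)=v$ and $w(X,Y)\le\theta ij+\theta ng/10$ for all $X,Y$.

If $\min(i,j)\le n/2$, the block $X\times Y$ has at most $ng$ entries. Otherwise its complement has at most $2ng$ entries. Suppose that $V(\sigma)=v$, which is less than $\theta n^2$. Then a violation requires one of these two sums to differ from its $\Pr_\sigma$-mean by $\theta ng/10$. By Hoeffding's inequality, this has $\Pr_\sigma$-probability at most $k^{-(1-o(1))g/100}$. Conditioning on $V(\sigma)=v$ costs a factor $O(n)$, and the conditional law is the same under $\Pr$ and $\Pr_\sigma$. So the number $N$ of regular strategies has $\E N=(1-o(1))k^{2n}\pi$.

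Now condition on the entries of a regular $\sigma$. Let $\sigma'$ agree with it on exactly $X$ and $Y$, where $g\ge1$. The exponential Markov inequality and (\ref{eq:pi}) bound the probability of $V(\sigma')=v$ by
\[
e^{-\lambda(v-w(X,Y))}(\cosh\lambda)^{n^2-ij}\le O(n)\,\pi\,k^{(0.4+o(1))g+2ij/n}.
\]
There are at most $n^{2g}k^{2n-i-j}$ such strategies for given $i,j$. Together they contribute $O(n)\,n^{2g}k^{-(0.6-o(1))g}\,\E N$, and the sum over $i,j$ is $o(\E N)$. Strategies with $i=j=0$ are independent of $\sigma$ and contribute at most $\E N$. Thus $\E N^2\le(1+o(1))(\E N)^2+\E N$, and $N>0$ with probability $1-o(1)$. As $\epsilon$ was arbitrary, the first statement follows.

Under $\Pr_\sigma$, a given question is bad with probability at most
\[
k^{-0.02+o(1)}+k\cdot k^{-1.28+o(1)}\le k^{-0.019},
\]
by Hoeffding's inequality. These events are independent for the questions of one player. Consider strategies with $V(\sigma)\ge\theta n^2-0.004j\theta n$ in which some player has at least $j$ bad questions. By (\ref{eq:tilt}), their expected number is at most
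\[
k^{(0.016+o(1))j}\cdot2(nk^{-0.019})^j .
\]
The sum over $j\ge1$ is $o(1)$. So $V(\sigma)\le\theta n^2-0.002\,b(\sigma)\theta n$ whenever $b(\sigma)\ge1$. Together with the first statement, this gives the second.
\qed

\section{Conclusion}

In the range (\ref{eq:range}), the typical game offers nothing to entanglement of fixed dimension and almost everything to commuting operators. The main open problem is to locate the value over all finite dimensions between these extremes. Our trace comes with no matrix approximation, and the count behind Theorem \ref{thm:upper}(c) gives no useful bound once $d$ is a large power of $n$.

Two further questions remain. The first is how the advantage in fixed dimension behaves when $k$ is constant, a case that our theorems do not cover. The second is how many answers commuting operators need. We made no attempt to optimize the exponent in Theorem \ref{thm:lower}. Every score is at most $n\|G\|$, so $k=\Omega(n)$ is necessary for a random game.

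\appendix

\section{Stability of the classical optimum}\label{app:stable}

\subsection{Proof overview}

We prove Lemma \ref{lem:stable}. Constants may depend on the dimension $d$, on the number of used answers, and on the lower bound for the Schmidt coefficients. We pass to subsequences freely.

Let $\sigma_i=(A_i,B_i)$, for $i\le r$, be deterministic strategies. Let $(\Pi_i)$ and $(\Pi'_i)$ be projective measurements of Alice and Bob. Define
\[
\psi_{ij}=(\Pi_i\otimes\Pi'_j)\psi,\qquad
S_i=\frac1n\sum_xP_{A_i(x)},\qquad
e_x=\sum_i\tr\Pi_i(I-P_{A_i(x)}).
\]
Define $e'_y$ in the same way for Bob, and put
\[
\eta=\frac1n\sum_xe_x+\frac1n\sum_ye'_y+\sum_{i\ne j}\|\psi_{ij}\|^2 .
\]

\begin{Claim}\label{cl:cores}
These objects can be chosen, with $r\le d$ and $\eta=o(1)$, so that the following statements and their analogues for Bob hold.
\begin{enumerate}
\item[(i)] $\Pi_i\neq0$, and Alice's reduced state in $\psi_{ii}$ is at least $\Omega(1)\Pi_i$.
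\item[(ii)] For $i\ne j$, the functions $A_i$ and $A_j$ agree on $o(n)$ questions.
\item[(iii)] $V(\sigma_i)=(1-o(1))\theta n^2$, and changing one answer of $\sigma_i$ gains at most $o(\theta n)$.
\item[(iv)] $\Pi_i(S_i-S_j)\Pi_j=0$ for all $i,j$.
\end{enumerate}
\end{Claim}

Let $P^0_{xa}$ be the sum of those $\Pi_i$ for which $A_i(x)=(x,a)$, and put $\delta P=P-P^0$. Define $Q^0$ and $\delta Q$ similarly. We write $1_{B_j}$ for the indicator vector of the answers used by $B_j$.

\begin{Claim}\label{cl:small}
We have $\|G(\delta P,\delta Q)\|=o(\theta n^2\eta)$ and $\|G(\delta P,1_{B_j})\|=o(\theta n^2\sqrt\eta)$, and likewise with the players exchanged. Also $V(A_i,B_j)=o(\theta n^2)$ for $i\neq j$.
\end{Claim}

Assume both claims, and let $b=\sum_ib(\sigma_i)$. We expand $G(P,Q)$ around $G(P^0,Q^0)$. By Theorem \ref{thm:cl}, property (i) and Claim \ref{cl:small}, the constant term has expectation
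\[
\sum_{i,j}\|\psi_{ij}\|^2V(A_i,B_j)\le V_\cl-c_1\theta nb-c_1\theta n^2\sum_{i\ne j}\|\psi_{ij}\|^2
\]
for a constant $c_1>0$. The quadratic term is $o(\theta n^2\eta)$.

Alice's linear term is $\sum_jG(\delta P,1_{B_j})\otimes\Pi'_j$. In its expectation, the parts that involve some $\psi_{ij}$ with $i\ne j$ are $o(\theta n^2\eta)$, because $\|\psi_{ij}\|\le\sqrt\eta$. What remains is
\[
\sum_j\sum_{x,a}\big(h^j_{xa}-h^j_{A_j(x)}\big)\langle\psi_{jj}|P_{xa}|\psi_{jj}\rangle,
\]
where $h^j$ denotes fields with respect to $\sigma_j$. If $x$ is good for $\sigma_j$, it contributes at most $-\Omega(\theta n)\tr\Pi_j(I-P_{A_j(x)})$, by (i). If it is bad, it contributes at most $o(\theta n)$, by (iii). So for every small enough constant $c_2>0$, the sum is at most
\[
-c_2\theta n\Big(\sum_xe_x-db\Big)+o(\theta nb).
\]
Bob's linear term is bounded in the same way. Taking $c_2\le c_1/4d$, we obtain $\langle G,p\rangle\le V_\cl-(c_2-o(1))\theta n^2\eta$.

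Finally, $\sum_a\tr P_{xa}^2\ge2\sum_a\tr P_{xa}P^0_{xa}-d=d-2e_x$. Hence $\Phi\le2n\eta$, which proves the lemma.

\subsection{Proof of Claim \ref{cl:cores}}

We return to the proof of Theorem \ref{thm:upper}(b), which applies unchanged, and use its notation $Z$ and $S_t$ for real $t$. Since $\langle Z,p\rangle=(1-o(1))n^2$, inequality (\ref{eq:second}) gives $\sum p_{uv}(Z_{uv}-1)^2=o(n^2)$. Let $N(t)$ count the pairs with $p_{uv}\ge t$, and let $M(t)=n|S_t|/2$. Both are $O(n^2)$, uniformly in $t$.

For each fixed $t>0$, the last estimate and (\ref{eq:level}) imply $N(t)\le M(t)+o(n^2)$. Both functions have integral $(1+o(1))n^2$ over $(0,1]$. Therefore $\int_0^1|M-N|=o(n^2)$. Integration against $2t\,dt$ now gives
\[
\sum p_{uv}^2=\frac n2\Big(\sum_u\mu_u^2+\sum_v\mu_v^2\Big)+o(n^2).
\]
Equivalently,
\begin{equation}\label{eq:match}
\sum p_{uv}D_{uv}=o(n^2),\qquad D_{uv}=\mu_u+\mu_v-2p_{uv}.
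\end{equation}
Here $D_{uv}$ is a sum of three nonnegative terms:
\[
D_{uv}=\|(P_u-Q_v)\psi\|^2+\langle\psi|P_u-P_u^2|\psi\rangle+\langle\psi|Q_v-Q_v^2|\psi\rangle .
\]

Let $E(x,y)$ be the contribution of $x,y$ to (\ref{eq:match}). Choose $x_0,y_0$ so that $E(x_0,y_0)$, the average of $E(x_0,\cdot)$ and the average of $E(\cdot,y_0)$ are all $o(1)$. We may assume that $\psi$ and the nonzero POVM elements for $x_0,y_0$ converge. Let $u_1,\dots,u_r$ be the answers to $x_0$ whose probability has a positive limit. Let $B_i(y)$ be the answer to $y$ that is most likely to occur together with $u_i$, and put $v_i=B_i(y_0)$. Let $A_i(x)$ be the answer to $x$ that is most likely to occur together with $v_i$.

All these joint probabilities are $\Omega(1)$. So $D_{u_iv_i}$ and the averages of $D_{u_i,B_i(y)}$ and $D_{A_i(x),v_i}$ are $o(1)$. The Schmidt coefficients are bounded below, so a local operator is small whenever its action on $\psi$ is small. It follows that the $P_{u_i}$ converge to nonzero projections $\Pi_i^\infty$ with sum $I$, and that
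\begin{equation}\label{eq:close}
\sum_x\|P_{A_i(x)}-\Pi_i^\infty\|^2=o(n).
\end{equation}
The same holds for Bob, whose limiting projections act on the limit of $\psi$ exactly as Alice's do. Property (ii) follows from (\ref{eq:close}).

By (\ref{eq:crude}) and (\ref{eq:close}), the score is $\sum_i\mu_{u_i}V(\sigma_i)+o(\theta n^2)$. Hence $V(\sigma_i)\ge V_\cl-\kappa^2\theta n^2$ for all $i$, for some positive $\kappa=o(1)$. Following Ekeland's variational principle, replace $\sigma_i$ by a maximizer of $V(\sigma)-\kappa\theta n\operatorname{dist}(\sigma,\sigma_i)$, where the distance is the Hamming distance. This changes at most $\kappa n$ answers. It therefore preserves (\ref{eq:close}) and (ii), and it gives (iii).

Finally, let $(\Pi_i)$ maximize $\sum_i\tr\Pi_iS_i$ among projective measurements, and choose $(\Pi_i')$ similarly. Since $S_i\to\Pi_i^\infty$, we have $\Pi_i\to\Pi_i^\infty$. This gives (i) and $\eta=o(1)$. Stationarity under unitary conjugation gives $\sum_i[\Pi_i,S_i]=0$, which is (iv).

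\subsection{Proof of Claim \ref{cl:small}}

Call an answer \emph{principal} if some $\sigma_i$ uses it. Put $Z_0=\sum_i1_{A_i}1_{B_i}^T$ and $R=G-\theta Z_0$. We first show that
\begin{equation}\label{eq:rest}
\text{$R$ has norm $o(\theta n)$ on the principal answers and any $o(n)$ others.}
\end{equation}
By (ii) and (iii), $\|Z_0\|_2^2=(r+o(1))n^2$ and $\langle G,Z_0\rangle=(r+o(1))\theta n^2$. Let $M$ be a rank-one matrix on such a set of answers, with $\|M\|_2=1$. Put $t=\langle R,M\rangle$ and $M'=\theta Z_0+tM$. Then
\[
2\langle G,M'\rangle-\|M'\|_2^2=(r+o(1))\theta^2n^2+t^2 .
\]
Lemma \ref{lem:rank}, with $s=2rn+o(n)$, bounds the left side by $(r+o(1))\theta^2n^2$. So $t=o(\theta n)$, which proves (\ref{eq:rest}). With (ii), it follows that $V(A_i,B_j)=o(\theta n^2)$ for $i\ne j$.

Let $u$ be an answer to $x$. By positivity, every block $\Pi_i\,\delta P_u\Pi_j$ is $O(\sqrt{e_x})$. It is $O(e_x)$ if $i=j$, or if $u\notin\{A_i(x),A_j(x)\}$. We deduce that, for each $l$,
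\begin{equation}\label{eq:mean}
\sum_x\delta P_{A_l(x)}=o(n\sqrt\eta).
\end{equation}
Indeed, the diagonal blocks of this sum are $O(n\eta)$. Consider a block $(i,j)$ with $i\neq j$. The $o(n)$ questions on which two of the $A_l$ agree contribute $o(n\sqrt\eta)$, by Cauchy--Schwarz, and may be ignored. For $l\notin\{i,j\}$ the block is then $O(n\eta)$. The blocks for $l=i$ and $l=j$ are equal, by (iv). Their sum is $O(n\eta)$, because $\sum_a\delta P_{xa}=0$. This proves (\ref{eq:mean}).

Write $\delta P=F+F'$, where $F'$ consists of the non-principal answers to questions with $e_x\le\sqrt\eta$. Then $|F'|^2=O(n\eta^{3/2})$ and $|F|^2=O(n\eta)$. The family $F$ is supported on the principal answers and $O(n\sqrt\eta)=o(n)$ others. Split $\delta Q$ in the same way.

In both remaining estimates of the claim, terms with a primed family are small enough by (\ref{eq:crude}). In the other terms, write $G=R+\theta Z_0$. The part with $R$ is bounded by (\ref{eq:rest}), and the part with $Z_0$ by (\ref{eq:mean}).

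\section{A trace from planar graphs}\label{app:trace}

\subsection{Proof overview}

We prove Theorem \ref{thm:trace}. The \emph{labels} are the $2nk$ answers and a dummy label $*$, whose row and column in $\chi$ are zero. Put
\[
m=2nk+1,\qquad E=(1-\tfrac1n)\chi,\qquad \rho=\|E\|/m,\qquad w=\alpha m .
\]
Then $\rho\le n^{-2000}$ and $1\le w\le3n^2$. Since $\|G\|\ge\sqrt{nk}$, we also have $\alpha\le n^{-4000}$.

A \emph{diagram} is a simple graph drawn in a disc, together with \emph{legs}. Each marked point of the boundary is joined by one leg to a vertex, and a vertex may carry several legs. Nothing crosses, and drawings are taken up to isotopy fixing the boundary. Vertices without legs are \emph{internal}. We require two conditions.
\begin{enumerate}
\item[(D1)] Every internal vertex has degree at least $3$.
\item[(D2)] After at most one vertex is deleted, every remaining vertex is connected to a remaining vertex with a leg.
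\end{enumerate}
The \emph{size} of a diagram is its number of edges and legs. Adding the boundary circle turns a diagram into a rooted planar map. So at most $144^s$ diagrams of size $s$ have given marked points \cite{Tutte}.

Label the marked points by $u_1,\dots,u_q$ in cyclic order. Define $\tau(1)=1$ and
\begin{equation}\label{eq:tau}
\tau(X_{u_1}\cdots X_{u_q})=\sum_D\alpha^{|V(D)|}\sum_\ell\ \prod_{\text{edges }st}E_{\ell(s)\ell(t)} .
\end{equation}
Here $\ell$ runs over all labelings of the vertices that agree with the legs. Labels may repeat.

\begin{Claim}\label{cl:moments}
The sum over $D$ in (\ref{eq:tau}) converges absolutely and is bounded by $K^q$, for some $K$ that depends only on $G$. The estimates in Theorem \ref{thm:trace} hold.
\end{Claim}

\begin{Claim}\label{cl:pos}
$\tau(f^*f)\ge0$ for every polynomial $f$ in the self-adjoint variables $X_u$.
\end{Claim}

Rotating and reflecting the disc shows that $\tau$ is tracial and Hermitian. By the two claims and iterated Cauchy--Schwarz, $\tau(f^*X_u^2f)\le K^2\tau(f^*f)$. The GNS construction therefore gives bounded operators, and Theorem \ref{thm:trace} follows.

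\subsection{Proof of Claim \ref{cl:moments}}

We use two facts about a diagram with $v$ vertices that carry legs. Take any set of edges that contains all edges between internal vertices, and a maximum matching in it, of size $\nu$. First,
\begin{equation}\label{eq:count}
|V(D)|\le3(2\nu+v).
\end{equation}
Indeed, the unmatched internal vertices are independent and have degree at least $3$. A simple bipartite planar graph has at most twice as many edges as vertices, so there are at most $2(2\nu+v)$ of them. Second, the matching contains an induced matching of size at least $\nu/4$. To see this, contract its edges and four-color the resulting planar graph.

Apply these facts to the set of edges between internal vertices. Fix all labels outside the induced matching. The average over the remaining labels is then a product with one factor per matching edge. Each factor is an average of $\phi(s)E_{st}\phi'(t)$ with $|\phi|,|\phi'|\le1$, so it is at most $\rho$ in absolute value. A diagram with $i$ internal vertices therefore contributes at most
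\[
\alpha^vw^i\rho^{\nu/4},\qquad\text{where }\nu\ge(i-2v)/6 .
\]
Its size is at most $3i+4q$. Summing over diagrams gives convergence and the bound $K^q$.

Now let $q\le4$. If $v=1$, there is no other vertex, by (D2). If $v=2$ and $i\ge1$, then $\nu\ge1$ by (D1), so $\nu\ge i/10$. These diagrams contribute $O(\alpha^2/n)$ in total. Diagrams with $v\ge3$ contribute $O(\alpha^3w^{16})=O(\alpha^2/n)$, because $\nu\ge i/12$ for $i\ge16$.

What remains are the diagrams with $i=0$ and $v\le2$. For $X_u^2X_{u'}^2$ with $u\ne u'$, they give $\alpha^2(1+E_{uu'})$. For $X_u^2$ and $X_u^4$, they give $\alpha+O(\alpha^2)$.

\subsection{Cutting a diagram}

Draw diagrams in a rectangle, with legs on its left and right sides. Call a vertex \emph{left} or \emph{right} if it carries a leg of that side. A \emph{separator} is a set of vertices that meets every path from a left vertex to a right vertex, including paths of length zero.

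A diagram is \emph{linked} if it has $r$ legs on each side and $r$ vertex-disjoint paths from left to right. It is a \emph{left shape} if its right legs lie on distinct vertices, forming a set $S$, and
\begin{itemize}
\item $S$ is the only separator with at most $|S|$ vertices;
\item no edge has both ends in $S$;
\item every component of $D-S$ contains a left vertex.
\end{itemize}
A \emph{right shape} is the mirror image of a left shape. We glue two diagrams side by side by erasing the facing legs and identifying their vertices.

\begin{Lemma}\label{lem:cut}
Gluing a left shape $D_1$, a linked diagram $D_2$ and a right shape $D_3$, with matching numbers of legs, produces every diagram exactly once.
\end{Lemma}

\proof
In a left shape, each vertex of $S$ has a left leg or at least two neighbors. Otherwise we could drop it from $S$ or replace it by its only neighbor. By Menger's theorem, $r=|S|$ disjoint paths lead from the left vertices to $S$. So a glued graph $D$, with gluing sets $S$ and $S'$, has $r$ disjoint paths from left to right.

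The graph $D$ is simple, since every edge of $D_1$ or $D_3$ has an end that lies in no other piece. A glued vertex without legs has two edges in an outer piece and a third on its path, which gives (D1). For (D2), every vertex reaches a leg of its own piece. From a glued vertex, both halves of its path lead to legs of $D$, and the deleted vertex blocks at most one of them. Thus $D$ is a diagram.

Conversely, let $D$ be any diagram. Fix a maximum family of disjoint paths from left to right, and let $r$ be their number. A minimum separator has exactly one vertex on each path. Given two minimum separators, take the earlier of their vertices on each path. The result is again a separator. If a path avoided it, we could follow that path until it first meets one of the two separators and then continue along the fixed path, avoiding the other separator. Hence there is a leftmost minimum separator $S$, and similarly a rightmost one $S'$.

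Let $D_1$ consist of $S$, the left legs, the components of $D-S$ that contain left vertices, and their edges to $S$. Define $D_3$ from $S'$ symmetrically. No vertex of $D_1-S$ lies on a fixed path after $S$, since otherwise $S$ would not separate. So $D_1-S$ avoids $S'$. It also avoids $D_3-S'$, whose vertices reach the right side without meeting $S$. Let $D_2$ consist of $S$, $S'$ and all remaining vertices and edges.

The fixed paths, extended by legs, cut the rectangle into strips. In each strip, the part of $D_1-S$ is connected to the left portion of the strip's boundary without passing through $S$. Every edge or leg outside $D_1$ is connected in this way to the right portion, or else, by (D2), lies in a piece joining the strip's two vertices of $S$. An arc along the right border of $D_1$ therefore has everything else on its right. These arcs form a curve from top to bottom that meets $D$ exactly in $S$.

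Cut along this curve and along the corresponding curve for $S'$, and give the cut vertices new legs. The drawings of the pieces are determined, because each new leg takes the place of the edges and legs removed at its vertex. The pieces satisfy (D1) and (D2), since a path can leave a piece only through a vertex that now has a leg. The middle piece is linked. A separator of $D_1$ also separates $D$, so the choice of $S$ makes $D_1$ a left shape. Likewise $D_3$ is a right shape.

For uniqueness, consider any gluing that produces $D$. Its first gluing set is a minimum separator, and each fixed path stays in the first piece until it reaches that set. The leftmost minimum separator therefore lies in the first piece and separates it. By the definition of a left shape, it equals the gluing set. The same holds on the right, and this determines all three pieces.
\qed

\subsection{Proof of Claim \ref{cl:pos}}

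For a diagram $D$ in the rectangle with $q$ legs, let $W(D)$ be its term in (\ref{eq:tau}) multiplied by $\alpha^{-q/2}$. We regard it as a matrix indexed by the words of left and right labels, read from top to bottom. Gluing corresponds to matrix multiplication, and mirroring to transposition.

The sum of all $W(D)$ is the matrix of the form $\tau(f^*f')$ on monomials in the variables $X_u/\sqrt\alpha$. By Lemma \ref{lem:cut} and absolute convergence, it equals $\sum_r\Lambda_rQ_r\Lambda_r^T$. Here $\Lambda_r$ sums the left shapes with $r$ right legs, and $Q_r$ sums the linked diagrams with $r$ paths. It suffices to prove that $Q_r\ge0$.

Call a path of a linked diagram \emph{trivial} if it is a single vertex. Let $T_r$ be the sum over linked diagrams with $r$ paths whose first and last paths are trivial. Edges at a vertex labeled $*$ have weight zero. So $Q_r$ is the principal submatrix of $T_{r+2}$ in which the first and last labels are $*$. We will show that $T_r\ge0$.

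For $j\geq 2$, let $B_j$ be the part of $T_j$ in which no other path is trivial. A trivial path, with its two legs, splits the rectangle into an upper and a lower diagram that can be chosen independently. Splitting at the second trivial path gives $T_1=I$ and
\begin{equation}\label{eq:rec}
T_r=\sum_{j=2}^r\big(B_j\otimes I^{\otimes(r-j)}\big)\big(I^{\otimes(j-1)}\otimes T_{r-j+1}\big).
\end{equation}
The two factors in each term are symmetric. They commute, because they share only coordinate $j$ and both are block diagonal in it.

The two diagrams in $B_2$ without internal vertices sum to the diagonal matrix $\Delta$ with entries $1+E_{uv}\ge1/n$. We claim that every other diagram $D$ in any $B_j$ satisfies
\begin{equation}\label{eq:norm}
\|W(D)\|\le(w\rho^{1/480})^s,
\end{equation}
where $s$ is its size.

Call an edge \emph{usable} if it can be directed so that its tail has no right leg and its head has no left leg. Let $\nu$ be the maximum size of a matching of usable edges. The nontrivial paths give $\nu\ge j-2$. If $j=2$, there is an internal vertex, and (D1) gives $\nu\ge1$. By (\ref{eq:count}), $|V(D)|\le6\nu+6j\le24\nu$. Since $|V(D)|\le s\le5|V(D)|$, there is an induced matching $M$ of at least $s/480$ usable edges.

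The matrix $W(D)$ is block diagonal in the labels of the two trivial paths, so fix those labels. Normalizing all sums to averages costs a factor of at most $w^{|V(D)|}$. It remains to bound the average of $ff'\prod E$. Here $f$ and $f'$ are functions of the left and right labels, with unit norm in $L^2$ of the uniform measure.

Condition on all labels outside $M$. The product over edges becomes a constant of modulus at most $1$ times a tensor product of $|M|$ kernels between tails and heads. Each kernel has norm at most $\rho$ on $L^2$. The function $f$ now depends only on tails, and $f'$ only on heads. Averaging over the conditioned labels and applying Cauchy--Schwarz gives the bound $\rho^{|M|}$. This proves (\ref{eq:norm}).

We have $144w\rho^{1/480}=O(n^{-2})$ and $s\ge2j$. So for $\zeta=1/(8n)$ and large $n$,
\[
\|B_2-\Delta\|\le\zeta,\qquad\|B_j\|\le\zeta^{j-1}\quad(j\ge3).
\]
We now prove by induction that $T_r\ge\frac1{2n}\,I\otimes T_{r-1}\ge0$ for $r\geq2$. The induction hypothesis gives
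\[
0\le I^{\otimes(j-1)}\otimes T_{r-j+1}\le(2n)^{j-2}\,I\otimes T_{r-1}.
\]
Since the factors in (\ref{eq:rec}) commute, it follows that
\[
T_r\ge\Big(\frac1n-\sum_{j\ge2}\zeta^{j-1}(2n)^{j-2}\Big)I\otimes T_{r-1}
=\frac5{6n}\,I\otimes T_{r-1}.
\]
This completes the induction, and with it the proofs of Claim \ref{cl:pos} and Theorem \ref{thm:trace}.

\end{document}
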